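# Evaluating the Eigendecomposition of the Airy Integral Operator and the Soft Edge Distributions to Relative Precision, Including the Left Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Serkh compute the first $n$ eigenpairs of the Airy integral operator at a cost quadratic in $n$. They obtain the soft edge distribution of the $k$-th largest level to relative precision except in the left tail, where the eigenvalues $\lambda_n$ approach $\pm1$. We remove this exception, prove the accuracy, and reduce the dependence on the parameters from polynomial to polylogarithmic. The starting point is an exact formula expressing $\lambda_n^{-2}-1$ as a value of the spectral determinant of a quartic oscillator. For rational inputs, we show that $\lambda_n$, $1-\lambda_n^2$, and the vector formed by an eigenfunction and its derivative at a point can be computed with relative error $2^{-p}$, in time polynomial in $p$ and the binary length of the inputs. The same holds for the distribution function of the $k$-th largest level of the GOE, GUE and GSE, for its complement, and for its density, with no restriction on the size of $k$ or of the argument. The results are complexity theorems; no implementation is reported.

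**Keywords:** *Airy integral operator; Tracy–Widom distribution; Relative precision; Quartic oscillator; Bit complexity*

## 1 Introduction

The distribution $F_\beta(k;s)$ of the $k$-th largest level at the soft edge of the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$) is a basic special function of random matrix theory. Its left tail is of size $e^{-C|s|^3}$, so an approximation with small absolute error carries little information there.

The classical methods of evaluation use either Painlevé II or a Fredholm determinant; see [19] and the review [4]. The Painlevé initial value problem is unstable, and the standard tables were produced with up to 1500 working digits [4, §3.1]. Discretizing the determinant in fixed precision controls the absolute error. Asymptotic results for the left tail [11], and for eigenvalues of fixed index [6], do not give arbitrary accuracy at a given argument.

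Shen and Serkh [17] work instead with the eigenvalues $\lambda_n$ and eigenfunctions $\psi_n$ of the Airy integral operator
$$\mathcal T_c[f](x)=\int_0^\infty \operatorname{Ai}(x+y+c)f(y)\,dy,\qquad x\ge0 .$$
They discretize a commuting differential operator, whose eigenvalues are denoted by $\chi_n$, by a banded matrix of order about $n+|c|$. They then reach $\lambda_n$ through the ratios $\lambda_{j+1}/\lambda_j$. Their relative accuracy is supported by experiments and rests in part on empirical observations. It is lost in the left tail, through cancellation in $1-\lambda_n^2$ and $\psi_n(0)$: the relative error they report for $F_2(1;-20)$ exceeds $10^{88}$.

In this paper, we prove that
$$\lambda_n=\frac{(-1)^n}{\sqrt{1+D(\chi_n)}},\qquad 1-\lambda_n^2=\frac{D(\chi_n)}{1+D(\chi_n)},\tag{1}$$
where $D$ is the spectral determinant of $-d^2/d\xi^2+(\xi^2-c)^2/4$. From this we derive algorithms for the following tasks, for all indices and all rational $c$, $s$ and $x\ge0$.

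1. Compute $\lambda_n$, $1-\lambda_n^2$ and the vector $(\psi_n(x),\psi_n'(x))$ with relative error $2^{-p}$ (Theorems 4.3 and 4.4).
2. Compute $F_\beta(k;s)$, $1-F_\beta(k;s)$ and $\frac{d}{ds}F_\beta(k;s)$ with relative error $2^{-p}$, for $\beta=1,2,4$ (Theorem 5.4).

The number of bit operations is polynomial in $p$ and the binary length of the inputs. It therefore grows like a power of $\log n$, $\log k$, $\log|c|$ and $\log|s|$, although on the order of $|s|^{3/2}$ eigenvalues contribute to the left tail. We know of no earlier bound of this kind.

Several ingredients come from earlier work. The passage by a Fourier or Laplace transform between radial and one-dimensional quartic oscillators is that of Buslaev and Grecchi [9]. Relations among Stokes multipliers and spectral determinants go back to Sibuya [18] and Voros [20]. Formula (1) can be viewed as an explicit instance of the link between poles of Painlevé II and the quartic oscillator [12], although we prove it directly. Slowly varying Riccati solutions underlie the solvers of Bremer [8] and of Agocs and Barnett [1]. Rehan and Bremer [15] evaluate the Sturm–Liouville eigenvalues of the prolate problem through a continuous index, as we do for $\chi_n$. Extracting Taylor coefficients on a well-chosen circle is analyzed by Bornemann [5].

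## 2 Mathematical and Numerical Preliminaries

This section fixes notation and records standard facts. The letters $C$ and $\kappa$ denote large and small positive constants, which are absolute unless stated otherwise and may change from line to line.

### 2.1 The Airy integral operator

Let $\phi(x)=\phi(x,\chi)$ be the entire solution, with $\phi(0)=1$, of
$$(x\phi')'=(x^2+cx-\chi)\phi .\tag{2}$$
The values of $\chi$ for which $\phi\in L^2[0,\infty)$ form a sequence $\chi_0<\chi_1<\cdots$. The normalized functions $\psi_n=\psi_n(0)\phi(\cdot,\chi_n)$, with $\psi_n(0)>0$, are an orthonormal basis, and $\mathcal T_c\psi_n=\lambda_n\psi_n$ [19, 17]. The quadratic form of (2) shows that
$$\chi_0>\chi_*:=\min_{x\ge0}x(x+c)=-\tfrac14\min(c,0)^2 .$$

The kernel $\operatorname{Ai}(x+y+c)$ defines a unitary operator on $L^2(\mathbb R)$. The image of $\psi_n\mathbf 1_{[0,\infty)}$ is entire, so it equals $\lambda_n\psi_n$ on all of $\mathbb R$. Hence $\lambda_n\neq0$ and
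$$\lambda_n^2\int_{-\infty}^0\psi_n(x)^2\,dx=1-\lambda_n^2 .\tag{3}$$
Computing the Hilbert–Schmidt norm gives
$$\sum_n\lambda_n^2=\int_0^\infty x\operatorname{Ai}(x+c)^2dx .\tag{4}$$
This is at most $1/(6\sqrt3\pi)<1/2$ for $c\ge0$, and at least $\kappa|c|$ for $c<0$.

### 2.2 Solutions normalized at infinity

Put $t=-x$. By Liouville–Green theory [14, Ch. 6], equation (2) has solutions, entire in $\chi$, with
$$R(x)\sim\frac{x^{-3/4}}{2\sqrt\pi}e^{-\frac23x^{3/2}-cx^{1/2}},\qquad e_\pm(t)\sim\frac{t^{-3/4}}{2\sqrt\pi}e^{\pm i(\frac23t^{3/2}-ct^{1/2}-\frac{3\pi}4)} .$$
These relations hold in closed subsectors of $|\arg x|<\pi$ and $|\arg t\mp\pi/3|<\pi$, respectively, and may be differentiated.

The Wronskian $W(f,g)=x(fg_x-f_xg)=t(fg_t-f_tg)$ of two solutions is constant, and $W(e_+,e_-)=1/(2\pi i)$. Every solution $g$ is the sum of $W(\phi,g)\,\phi\log x$ and an entire function. We define the entire functions $E(\chi)$ and $E^*(\chi)=\overline{E(\bar\chi)}$ by
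$$\phi(-t)=E\,e_+(t)+E^*e_-(t).\tag{5}$$

### 2.3 The quartic oscillator

Let $h(\xi)=\xi^3/6-c\xi/2$. The equation
$$U''=\big(\tfrac14(\xi^2-c)^2+\chi\big)U\tag{6}$$
has a unique solution with $U\sim\xi^{-1}e^{-h(\xi)}$ as $\xi\to+\infty$. We set
$$D(\chi)=-2U(0)U'(0),\qquad D_n=D(\chi_n).$$
It is classical [18, 20] that $D$ is entire of order $3/4$. Its zeros are simple and lie at $-\varepsilon_0>-\varepsilon_1>\cdots$, where the $\varepsilon_m$ are the eigenvalues of $\mathcal H_c=-d^2/d\xi^2+\frac14(\xi^2-c)^2$ on $L^2(\mathbb R)$. By Hadamard's theorem,
$$\frac{D'(\chi)}{D(\chi)}=\sum_{m\ge0}\frac1{\chi+\varepsilon_m}.\tag{7}$$
For $\chi\ge\chi_*$, the coefficient in (6) is nonnegative. Then $U>0$, $U'<0$ and $D(\chi)>0$.

### 2.4 Two facts about analytic functions

The first fact follows from the interpolation formulas of Hermite and Lagrange.

**Lemma 2.1.** *Let $f$ be analytic with $|f|\le M$ for $|t-t_0|\le5\ell$. Its interpolating polynomial at $d$ distinct points of $[t_0,t_0+\ell]$ differs from $f$ on this interval by at most $2M4^{-d}$. If the points are $\ell/(2d)$ apart, errors in the data are amplified by at most $d(2d)^d$.*

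The second rests on the coefficient bound for typically real functions [16].

**Lemma 2.2.** *Let $f=\sum_{j\ge1}f_j\zeta^j$ be analytic in the unit disc, with real coefficients, and let $\operatorname{Im}f>0$ for $\operatorname{Im}\zeta>0$. Then $|f(\zeta)|\le2f_1|\zeta|$ for $|\zeta|\le1/8$. For $|\tau|<f_1/12$, the equation $f(\zeta)=\tau$ has exactly one root in $|\zeta|<1/8$, and this root is analytic in $\tau$.*

**Proof.** We have $f_jr^j=\frac2\pi\int_0^\pi\operatorname{Im}f(re^{i\theta})\sin j\theta\,d\theta$ and $|\sin j\theta|\le j\sin\theta$. Thus $|f_j|\le jf_1$, and $|f-f_1\zeta|\le f_1|\zeta|/3$ for $|\zeta|\le1/8$. Now apply Rouché's theorem. ∎

### 2.5 Model of computation

The inputs are integers and rational numbers, of total binary length $P\ge2$. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $P$.

**Definition 2.1.** A quantity is *absolutely computable* if an algorithm, given the inputs and $p$, returns a fixed-point approximation with error at most $2^{-p}$, in a number of bit operations polynomial in $P+p$. It is *relatively computable* if the same holds for a floating-point approximation with relative error at most $2^{-p}$. Exponents are stored as binary integers, and errors of vectors and matrices are measured in norm.

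If $\log X$ is absolutely computable, then $X$ is relatively computable. Relative computability is preserved by products, quotients, square roots and sums of positive terms.

The Taylor recurrences below have polynomially many steps, and each step loses at most polynomially many bits. Guard digits therefore absorb their rounding errors. Thresholds that select between two methods need only be tested up to a factor of two.

## 3 Analytical Apparatus

We first study a class of equations with nonoscillatory solutions. We then express $E$ and $D$ through this class, prove (1), and show that the numbers $D_n$ grow at least geometrically.

### 3.1 Equations with coefficients in a cone

A *cone* will mean a closed sector with vertex $0$ and opening at most $5\pi/6$ that contains $1$. Elements of a cone satisfy $|\sum\zeta_j|\ge\frac14\sum|\zeta_j|$. If $\zeta$ lies in a cone, so does its principal square root, and $\operatorname{Re}\sqrt\zeta\ge\frac14|\zeta|^{1/2}$.

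**Lemma 3.1.** *Let $\Gamma$ be a cone, $B,\mu\ge1$, $\nu\in[-1,1]$ and $0<\delta\le1$. Let $V$ be analytic with $|V|\le B\mu^2$ for $|t|\le2$, and suppose that $V\in\Gamma$ and $|V|\ge\mu^2/B$ on $[-1,0]$. Let $y,\tilde y$ solve $y''+2\nu y'=Vy$, and suppose that their logarithmic derivatives satisfy $w(-1)\in\Gamma$ and $\tilde w(-\delta)\in\Gamma$.*

*Then $y$ has no zero in $[-1,0]$, and $\tilde y$ has none in $[-\delta,0]$. If $\mu\delta\ge C_0$, then, at $t=0$,*
$$\Big|w-\sqrt V+\nu+\frac{V'}{4V}\Big|\le\frac C\mu,\qquad|w-\tilde w|\le C\mu e^{-\kappa\mu\delta}.\tag{8}$$
*The constants $C_0,C,\kappa$ depend only on $B$.*

**Proof.** The identity
$$(e^{2\nu t}\bar yy')'=e^{2\nu t}\big(|y'|^2+V|y|^2\big)\tag{9}$$
shows that $\bar yy'\in\Gamma\setminus\{0\}$ after the initial point. Thus $y\ne0$ and $w\in\Gamma$, and likewise for $\tilde y$.

Put $S=\sqrt V$, $g=\nu+V'/(4V)$ and $z=(w-S)/(w+S)$. Since $w,S\in\Gamma$, we have $|z|\le4$. The Riccati equation $w'=V-w^2-2\nu w$ becomes
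$$z'=-2Sz-g(1-z^2).$$
Here $\operatorname{Re}S\ge\kappa\mu$, and $g,g',S'/S$ are bounded, by Cauchy's estimates. Variation of constants gives $z=O(1/\mu)$ on $[-\frac12,0]$.

On this interval, $z_1=z+g/(2S)$ satisfies $z_1'=-2Sz_1+O(1/\mu)$, so $z_1(0)=O(\mu^{-2})$. Substituting into $w=S(1+z)/(1-z)$ proves the first bound. For the second, note that
$$(z-\tilde z)'=\big(-2S+g(z+\tilde z)\big)(z-\tilde z).$$
Hence $|z-\tilde z|\le Ce^{-\kappa\mu\delta}$ at $t=0$, where also $|z|,|\tilde z|\le\frac12$. ∎

Now let $\vartheta=r\,d/dr$ and $\nu\in\{0,\pm\frac14\}$. Let $y$ be the entire solution, with $y(0)=1$, of
$$\vartheta^2y+2\nu\vartheta y=Vy,\qquad V(r)=a_1r+a_2r^2+a_3r^3.\tag{10}$$
Put $w=\vartheta y/y$ and $\mu(r)=(\sum_j|a_j|r^j)^{1/2}$. For $r'\le r$,
$$(r'/r)^{3/2}\mu(r)\le\mu(r')\le(r'/r)^{1/2}\mu(r).\tag{11}$$

**Lemma 3.2.** *If $a_1,a_2,a_3$ lie in a common cone, then $y$ has no zero in $[0,\infty)$, and*

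1. *$w=\sqrt V-\nu-\vartheta V/(4V)+O(1/\mu)$ wherever $\mu\ge C_0$;*
2. *$|w(r)|\le C\mu(r)$ for all $r\ge0$;*
3. *$|y(r')/y(r)|\le C\exp\big(-\kappa\mu(r)(1-r'/r)\big)$ for $0\le r'\le r$.*

**Proof.** Integrating (9) from $t=\log r=-\infty$ shows that $y\neq0$ and that $w$ lies in the cone. Part 1 is then Lemma 3.1, applied to $V(re^t)$ with $B=e^6$. It implies part 2 when $\mu\ge C_0$.

The value $w(r)$ is a quotient of two entire functions of $(a_1r,a_2r^2,a_3r^3)$. The triples that lie in some cone and have $\mu\le C_0$ form a compact set, on which the denominator does not vanish. The numerator vanishes at the origin. Hence $|w|\le C\mu^2$ on this set, which completes part 2.

By part 1, $\operatorname{Re}w\ge\kappa\mu$ where $\mu$ exceeds a large constant. The integral of $(|w|+\mu)\,dr/r$ over the remaining set is bounded, by part 2 and (11). Integrating $\operatorname{Re}w\,dr/r$ and using (11) again gives part 3. ∎

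Take $(a_1,a_2,a_3)=(a,b,1)$ in a cone, and let $M=2+|a|+|b|$. For $r\ge CM$, part 1 reads
$$w=r^{3/2}+\tfrac b2r^{1/2}-\nu-\tfrac34+O(M^2r^{-1/2}).$$
Therefore $y\sim J_\nu(a,b)\,r^{-\nu-3/4}e^{\frac23r^{3/2}+br^{1/2}}$ with $J_\nu(a,b)\ne0$, and
$$\log J_\nu(a,b)=\int_0^rw(r')\frac{dr'}{r'}-\tfrac23r^{3/2}-br^{1/2}+(\nu+\tfrac34)\log r+O(M^2r^{-1/2}).\tag{12}$$
We always use the branch defined by (12). It is continuous in $(a,b)$, being a locally uniform limit, and it is real when $a,b\ge0$.

### 3.2 Connection coefficients

Let $\omega=e^{2\pi i/3}$. The function $\phi(\omega r)$ solves (10) with $\nu=0$ and coefficients $(-\omega\chi,\omega^2c,1)$. For real $\chi\ge\chi_*$, their arguments lie in one of the intervals $[-\frac\pi3,\frac\pi3]$, $[0,\frac{2\pi}3]$, $[-\frac{2\pi}3,0]$. The coefficients thus lie in a cone of opening $2\pi/3$.

On the ray $x=\omega r$, that is, $\arg t=-\pi/3$, we have $e_+\sim R$, while $e_-$ decays. Hence (5) gives
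$$E(\chi)=2i\sqrt\pi\,J_0(-\omega\chi,\omega^2c).\tag{13}$$
The coefficients remain in a cone if $\arg\chi$ changes by at most $\pi/6$. Consequently,
$$E(\chi')E^*(\chi')\ne0\quad\text{if }|\chi'-\chi|\le|\chi|/2\text{ for some real }\chi\ge\chi_*.\tag{14}$$

**Theorem 3.3.** *For all $\chi$,*
$$EE^*=1+D,\qquad E-E^*=-2\pi i\,W(\phi,R)\,D.\tag{15}$$
*If $c\le0$ and $\chi\ge\chi_*$, then*
$$D=8J_{-1/4}(a,b)J_{1/4}(a,b),\qquad a=2^{-2/3}(\chi+c^2/4)\ge0,\quad b=-2^{-1/3}c\ge0.\tag{16}$$

**Proof.** Let $U_0,U_1$ solve (6) with initial data $(1,0)$ and $(0,1)$. As $\xi\to+\infty$, we have $U_j=(\kappa_j+o(1))\xi^{-1}e^{h}$ for some numbers $\kappa_j$. Taking Wronskians with $U$ gives $\kappa_0=-U'(0)$ and $\kappa_1=U(0)$. Since $U_0$ is even and $U_1$ is odd,
$$D=2\kappa_0\kappa_1,\qquad U(-\xi)=(D+o(1))\,\xi^{-1}e^{h(\xi)}.\tag{17}$$
In the variable $r=2^{-4/3}\xi^2$, the functions $U_0$ and $U_1/\xi$ solve (10) with coefficients $(a,b,1)$, for $\nu=-\frac14$ and $\nu=\frac14$ respectively. Thus $\kappa_0=2^{2/3}J_{-1/4}$ and $\kappa_1=2^{4/3}J_{1/4}$, which proves (16).

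Next, let $\Phi(\xi)=\int_0^\infty e^{-\xi t}\phi(-t)\,dt$ for $\xi>0$. Transforming (2) gives
$$\Phi''-(\xi^2-c)\Phi'-(\xi+\chi)\Phi=0,$$
so $e^{-h}\Phi$ solves (6). As $\Phi\sim1/\xi$, we have $\Phi=e^hU$. By (17), the entire continuation of $\Phi$ satisfies $\xi\Phi(-\xi)\to D$ as $\xi\to+\infty$.

We compute this limit a second time. Insert (5) into the integral, and rotate the path for $e_\pm$ to the ray $\arg t=\pm7\pi/12$. There $e_\pm$ decays superexponentially, so the rotated integrals $I_\pm$ are entire, and $\Phi=EI_++E^*I_-$. Near zero, $e_\pm=A_\pm\log t+B_\pm+O(t\log t)$, where
$$A_+=-\frac{E^*}{2\pi i},\qquad A_-=\frac{E}{2\pi i},\qquad EB_++E^*B_-=1 .$$
Both rays lie in the left half-plane. With $\gamma_E$ denoting Euler's constant, Watson's lemma gives
$$\xi I_\pm(-\xi)=A_\pm(\log\xi+\gamma_E\mp i\pi)-B_\pm+o(1).$$
It follows that $\xi\Phi(-\xi)\to EE^*-1$, which is the first identity in (15).

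Finally, comparison on the ray $\arg t=-\pi/3$ shows that $R(te^{i\pi})=e_++\sigma e_-$ for some $\sigma$. Similarly, $R(te^{-i\pi})=e_-+\sigma'e_+$. The difference of these functions is $2\pi iW\phi$, where $W=W(\phi,R)$, so $\sigma=1+2\pi iWE^*$. Also, $2\pi iW=E\sigma-E^*$ by (5). Eliminating $\sigma$ proves the second identity. ∎

**Remark 3.1.** When $c=\chi=0$, equations (2) and (6) are solved by Bessel functions. One finds $E=i\sqrt3$, $D=2$ and $W(\phi,R)=-\sqrt3/(2\pi)$, in agreement with (15).

### 3.3 Exact formulas for the eigenvalues

For $\chi\ge\chi_*$, define
$$\Theta(\chi)=-\frac12-\frac1\pi\operatorname{Im}\log J_0(-\omega\chi,\omega^2c),$$
so that $E=|E|e^{-i\pi\Theta}$. Green's identity for (2), together with (5), gives
$$\int_{-\infty}^0\phi(x,\chi)\phi(x,\chi')\,dx=\frac{E^*(\chi)E(\chi')-E(\chi)E^*(\chi')}{2\pi i(\chi-\chi')},$$
a kernel of the type studied by de Branges [7]. Taking $\chi'=\bar\chi$ shows that $|E|>|E^*|$ in the upper half-plane. Hence, in the discs (14), the continuation $\Theta=\frac1{2\pi i}\log(E^*/E)$ has positive imaginary part above the real axis. Letting $\chi'\to\chi$ along the real axis gives
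$$|E|^2\,\Theta'=\int_{-\infty}^0\phi^2dx>0.\tag{18}$$

**Theorem 3.4.** *For every real $c$ and every $n\ge0$, we have $\Theta(\chi_n)=n$, the formulas (1) hold, and*
$$\psi_n(0)^2=\frac{1-\lambda_n^2}{\Theta'(\chi_n)}.\tag{19}$$

**Proof.** On $[\chi_*,\infty)$ we have $D>0$. By (15), $\Theta$ is an integer exactly when $W(\phi,R)=0$, that is, at the points $\chi_n$. In particular, $\Theta(\chi_*)$ is never an integer. It is continuous in $c$ and equals $-\frac12$ at $c=0$, so it always lies in $(-1,0)$. Since $\Theta$ increases, $\Theta(\chi_n)=n$.

Put $X=x+c$. As $x\to+\infty$, dominated convergence gives
$$\frac{\sqrt X\,\lambda_n\psi_n(x)}{\operatorname{Ai}(X)}=\int_0^\infty\frac{\operatorname{Ai}(X+v/\sqrt X)}{\operatorname{Ai}(X)}\,\psi_n(v/\sqrt X)\,dv\longrightarrow\psi_n(0).$$
Since $\operatorname{Ai}(X)/\sqrt X\sim R(x)$, we conclude that $\lambda_n\phi=R$. Comparing coefficients of $e_+$ yields $\lambda_nE(\chi_n)=1$. Now (1) follows from (15), and (19) follows from (3) and (18). ∎

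### 3.4 Separation of the eigenvalues

**Theorem 3.5.** *Let $\chi\ge\chi_*$ and $L=2+|c|+|\chi|^{1/2}$. Then*
$$\frac{\kappa}{\sqrt L}\le\Theta'\le\Big|\frac{E'}E\Big|\le\frac{C\log(2+|c|)}{\sqrt L}\le C,\qquad|\Theta''|\le C,\qquad\frac\kappa{\sqrt L}\le\frac{D'}D\le C(1+c^2).$$

**Proof.** Consider the equation (10) used in (13), and let a dot denote $\partial/\partial a_1$. Differentiating $\vartheta w+w^2=V$ and solving the resulting linear equations gives
$$\dot w(r)=\int_0^r\frac{y(r')^2}{y(r)^2}\,dr',\qquad\ddot w(r)=-2\int_0^r\frac{y(r')^2}{y(r)^2}\,\frac{\dot w(r')^2}{r'}\,dr' .$$
By Lemma 3.2, $|\dot w|\le Cr/(1+\mu)$. Since $\mu\ge r^{3/2}$, the function $\dot w^2/r$ is bounded, so $\ddot w$ obeys the same estimate. By (12), the first two derivatives of $\log E$ are bounded by
$$C\int_0^\infty\frac{dr}{1+(|\chi|r+|c|r^2+r^3)^{1/2}} .$$
If $|\chi|^{1/2}\ge2+|c|$, drop the term in $c$ to obtain $C|\chi|^{-1/4}$. Otherwise, drop the term in $\chi$ and split the integral at $r=2+|c|$ to obtain $CL^{-1/2}\log(2+|c|)$. This proves the upper bounds involving $E$ and $\Theta$.

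The function $v=\sqrt t\,\phi(-t)$ solves $v''+Qv=0$, with $Q=t-c-\chi/t+1/(4t^2)$. For $t\ge CL$, we have $Q\asymp t$, $Q'=O(1)$ and $Q''=O(1/t)$. The Liouville–Green bound [14, Ch. 6, Theorem 2.2] and (5) give, uniformly in this range,
$$\phi(-t)=\frac{|E|}{\sqrt{\pi t}\,Q^{1/4}}\Big(\cos\Big(\int^t\!\sqrt Q+\text{const}\Big)+O(t^{-3/2})\Big).$$
By (18), $\Theta'\ge\kappa\int_{CL}^\infty t^{-3/2}dt\ge\kappa L^{-1/2}$.

For $D$ we use (7). Imposing Dirichlet conditions at $\xi=\pm\sqrt L$ shows that $\chi+\varepsilon_m\le5L^2$ whenever $m+1\le L^{3/2}$. This gives the lower bound.

The potential of $\mathcal H_c+\chi_*$ is nonnegative, and is at least $\frac14$ outside a set of measure at most $4$. The inequality $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ then gives $\varepsilon_0+\chi_*\ge\kappa$. Hence $\varepsilon_m+c^2/4\le C(1+c^2)(\varepsilon_m+\chi)$. Finally, $\mathcal H_c+c^2/4\ge-d^2/d\xi^2+\xi^4/8$, and the last operator has a trace class inverse. ∎

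**Corollary 3.6.** *We have $|\chi_n|\le C(2+n+|c|)^2$ and*
$$D_{n+1}\ge e^{\gamma}D_n,\qquad\gamma=\frac{\kappa}{\log(2+|c|)}\le1 .\tag{20}$$

**Proof.** For the first claim, integrate the lower bound on $\Theta'$. For the second, integrate $D'/D\ge\gamma\Theta'$ over $[\chi_n,\chi_{n+1}]$. ∎

Note that $1/\gamma=O(P)$.

**Observation 3.2.** An absolute error $\delta$ in $\chi_n$ changes $\log D_n$ by $O((1+c^2)\delta)$. Formula (1) therefore turns absolute accuracy in $\chi_n$ into relative accuracy in both $\lambda_n$ and $1-\lambda_n^2$, whichever method supplies $\chi_n$.

## 4 Numerical Algorithm

We now evaluate, in turn, the coefficients $J_\nu$, single eigenvalues, eigenfunctions, and long products of eigenvalues.

### 4.1 Evaluation of the connection coefficients

The second bound in (8) says that $w$ quickly forgets its initial value, so it can be computed locally.

**Lemma 4.1.** *In Lemma 3.1, let $B$ be an absolute constant and $\nu\in\{0,\pm\frac14\}$. Let $V(t)=\sum_{j=1}^3b_je^{j\ell t}$, where $|\ell|\le1$ and $b_j,\ell$ are absolutely computable. There is a constant $A$ such that, if $Aq\le\mu\le2^q$, then $w(0)$ can be found with error $2^{-q}$ in time polynomial in $P+q$. The value $w(-1)$ is not needed.*

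**Proof.** Choose $\delta$ with $Aq/4\le\mu\delta\le Aq/2$, and let $\tilde y$ have initial data $(1,0)$ at $-\delta$. For large $A$, (8) gives $|w(0)-\tilde w(0)|\le2^{-q-1}$.

On the disc $|t+\delta|\le2\delta$, Gronwall's inequality gives $e^{-Cq}\le|\tilde y|+|\tilde y'|/\mu\le e^{Cq}$. As $|\tilde w(0)|\le C\mu$, we have $|\tilde y(0)|\ge e^{-Cq}$. The $j$-th terms of the Taylor series of $\tilde y$ and $\tilde y'$ about $-\delta$, evaluated at $0$, are at most $2^{-j}e^{Cq}$. Thus $O(q)$ terms suffice. ∎

**Lemma 4.2.** *If $a,b$ are absolutely computable and lie in a cone of opening at most $2\pi/3$, then $\log J_\nu(a,b)$ is absolutely computable.*

**Proof.** Let $T=C(p+\log M)$. By (11), (12) and Lemma 3.2, it suffices to integrate $w(e^t)$ over $[-T,T]$.

For $|\alpha|\le\pi/18$, the numbers $ae^{i\alpha},be^{2i\alpha},e^{3i\alpha}$ lie in a cone. By Lemma 3.2, $w(e^t)$ is analytic in the strip $|\operatorname{Im}t|\le\pi/18$, and is bounded there by $e^{CT}$ when $\operatorname{Re}t\le T+1$. Lemma 2.1, on panels of a fixed small length, reduces the integral to $O(T^2)$ values $w(r)$ at real points. Each is needed with error $2^{-q}$, where $q=CT^2$.

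If $\mu(r)\ge Aq$, use Lemma 4.1. Otherwise, sum the Taylor series of $y$ at zero. Its coefficients satisfy
$$j(j+2\nu)y_j=ay_{j-1}+by_{j-2}+y_{j-3},$$
so they are majorized by those for $(|a|,|b|,1)$. Lemma 3.2 and (11), applied to the majorant at $2r$ and to $y$ at $r$, give $|y_j|r^j\le2^{-j}e^{Cq}$ and $|y(r)|\ge e^{-Cq}$. Again $O(q)$ terms suffice. ∎

### 4.2 Relative accuracy evaluation of the eigenvalues

Each index $n$ is treated independently, as follows.

1. Solve $\Theta(\chi)=n$ by bisection on $[\chi_*,C(2+n+|c|)^2]$. Stop when the computed value of $|\Theta-n|$ is at most twice the evaluation tolerance.
2. If $c\le0$, evaluate $D_n$ by (16). If $c>0$, evaluate $D_n=|E(\chi_n)|^2-1$ by (13).
3. Evaluate $\Theta'(\chi_n)$ by a forward difference, and apply (1) and (19).

**Theorem 4.3.** *For rational $c$ and $n\ge0$, the numbers $\chi_n$ and $\log D_n$ are absolutely computable. The numbers $\lambda_n$, $1-\lambda_n^2$, $\Theta'(\chi_n)$ and $\psi_n(0)$ are relatively computable.*

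**Proof.** Lemma 4.2 applies to both (13) and (16). On the search interval, $2^{-O(P)}\le\Theta'\le C$, so bisection determines $\chi_n$ within $2^{-p}$ in $O(P+p)$ steps.

In step 2, the functions $\log D$ and $\log|E|$ have Lipschitz constants $2^{O(P)}$, by Theorem 3.5. When $c>0$, the subtraction loses at most one bit, since $|E(\chi_n)|^2=\lambda_n^{-2}\ge2$ by (4). In step 3, we use $|\Theta''|\le C$ and the lower bound on $\Theta'$. Once $D_n$ is known, (1) and (19) require no subtraction. ∎

### 4.3 Evaluation of the eigenfunctions

Since $\psi_n$ has zeros, we measure the error relative to the pair $(\psi_n,\psi_n')$.

**Theorem 4.4.** *For rational $c$ and $x\ge0$, and $n\ge0$, the vector $(\psi_n(x),\psi_n'(x))$ is relatively computable.*

**Proof.** As $\psi_n'(0)=-\chi_n\psi_n(0)$, we may assume that $x>0$. The function $y(t)=\psi_n(e^t)$ solves
$$y''=Vy,\qquad V=e^t(e^t-x_-)(e^t-x_+),$$
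where $x_-<x_+$ are the roots of $x^2+cx-\chi_n$. They are real, and $x_+>0$, because $\chi_n>\chi_*$. It suffices to compute $Y=(y,y')$ at $t=\log x$.

*Panels.* Let $T=C(P+p)$ and $q=CT^2$. Then $|V|\le Ce^{3T}$ for $\operatorname{Re}t\le T+1$. Surround the zeros of $V$ in $[-T,T]$ by panels of length comparable to $e^{-2T}$. Grade the rest of the interval geometrically toward the zeros. This gives $O(T)$ further panels $[t_0,t_0+\ell]$, with $\ell\le1/150$ and
$$|V/V(t_0)-1|\le\tfrac1{10}\qquad\text{for }|t-t_0|\le150\ell.$$
We include $\log x$ among the endpoints.

*Transfer matrices.* The transfer matrix $Z$ of each panel can be computed with relative error $2^{-q}$. On the panels around the zeros, and whenever $\ell|V(t_0)|^{1/2}\le Aq$, use Taylor series as in Lemma 4.1.

Otherwise, there are two unit numbers $\pm\eta$ with $\eta^2V(t_0)>0$. Let $w_\pm$ be the logarithmic derivative of the solution with data $(1,0)$ at $t_0\mp50\ell\eta$. Apply Lemma 3.1 on the segment from this starting point to any point of the disc $|t-t_0|\le5\ell$. It shows that $w_\pm$ is analytic in the disc and equals $\pm\sqrt V+O(1/\ell)$, for a suitable branch. Lemmas 4.1 and 2.1 give its values and its integral over the panel. We then have
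$$Z=\Omega(t_0+\ell)\,\operatorname{diag}\big(e^{\int w_+},e^{\int w_-}\big)\,\Omega(t_0)^{-1},\qquad\Omega=\begin{pmatrix}1&1\\w_+&w_-\end{pmatrix},$$
and $\Omega$ has condition number $2^{O(T)}$.

*Propagation.* The Taylor series of $\phi$ and Theorem 4.3 give $Y(-T)$. Since $y$ decays, $yy'<0$ to the right of $\log x_+$. Lemma 4.1, with the direction of $t$ reversed, therefore gives $Y(T)$ up to a scalar factor. Propagate both vectors to an endpoint of the panel containing $\log x_+$, or to $-T$ if there is no such panel. Fix the factor by matching their larger components.

We claim that every step satisfies
$$|ZY|\ge2^{-O(T)}\|Z\|\,|Y|.\tag{21}$$
If $\ell^2|V|\le1$ on the panel, then $\|Z^{\pm1}\|\le2^{O(T)}$. On the other panels, $|V|\ge1$. If $V<0$, the same bound on $Z^{\pm1}$ holds, because $y'^2+|V|y^2$ changes by a bounded factor.

If $V>0$, orient $t$ in the direction of travel. The components of $Y$ then have the same sign; to the left of $\log x_-$, this follows from $y(-\infty)>0$ and $y'(-\infty)=0$. All transfer matrices within the panel have nonnegative entries. Over an initial step of length $e^{-3T}$, these entries lie between $2^{-O(T)}$ and $2^{O(T)}$. Hence the two columns of $Z$ are comparable entrywise within a factor $2^{O(T)}$, which proves (21).

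The total amplification of relative errors is thus $2^{O(T^2)}$, and the choice of $q$ absorbs it. ∎

### 4.4 Long sums and products

The left tail involves exponentially many eigenvalues in terms of $P$. We sum over them by interpolating in the index.

**Lemma 4.5.** *For input integers $0\le j_0\le j_1$, the sum of $\log D_j$ over the even, or over the odd, integers $j\in[j_0,j_1]$ is absolutely computable.*

**Proof.** We divide the range into consecutive blocks. Suppose that a block starts at $j$, and let $r=\frac12\min(|\chi_j|,\chi_j-\chi_*)$. If $r\le1$, the block consists of $j$ alone. This happens $O(1)$ times, since $\Theta'\le C$.

Otherwise, put $\sigma=r\Theta'(\chi_j)$ and take the block $[j,j+\ell]$, where $\sigma/200\le\ell\le\sigma/100$. By (14), Lemma 2.2 applies to $\Theta(\chi_j+r\zeta)-j$. Hence $\Theta^{-1}$ is analytic on $|\tau-j|\le5\ell$, with values in $|\chi-\chi_j|<r$.

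In the latter disc, $|\chi+\varepsilon_m|\ge(\chi_j+\varepsilon_m)/2$, so $|D'/D|\le C(1+c^2)$ by (7). Thus $\log D(\Theta^{-1}(\tau))$ is analytic and bounded by $2^{\mathrm{poly}}$ on $|\tau-j|\le5\ell$. At an integer $i$, it equals $\log D_i$.

Let $d=p+\mathrm{poly}$ be large enough. If $\ell\le2d$, sum the block directly. If not, interpolate at the $d$ integers $j+i\lfloor\ell/d\rfloor$, $0\le i<d$, using Theorem 4.3. Sum the polynomial over the required progression in closed form. Lemma 2.1 bounds the error.

By the first assertion of Lemma 2.2, the next block starts at an index $j'$ with $\chi_{j'}-\chi_j\ge r/400$. Each dyadic range of $r$ therefore contains $O(1)$ starting points. By Corollary 3.6, there are $O(P)$ blocks. ∎

**Theorem 4.6.** *The products $\prod_{j<n}|\lambda_j|$ and $\prod_{j\ge n}(1\pm\lambda_j)$ are relatively computable.*

**Proof.** Let $n_*$ be the first index with $D_{n_*}\ge1$. By (20), $n_*\le1+|\log D_0|/\gamma$, and bisection locates $n_*$ within one. Put $\delta_j=\min(D_j,1/D_j)^{1/2}$, so that $\delta_j\le Ce^{-\gamma|j-n_*|/2}$. By (1), up to factors $1+O(\delta_j)$,
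$$\big(|\lambda_j|,\;1+|\lambda_j|,\;1-|\lambda_j|\big)=\begin{cases}(1,\;2,\;D_j/2),&j<n_*,\\(D_j^{-1/2},\;1,\;1),&j\ge n_*.\end{cases}$$
Use Theorem 4.3 for the factors with $|j-n_*|\le C(P+p)/\gamma$, writing $1-|\lambda_j|=(1-\lambda_j^2)/(1+|\lambda_j|)$. Replace all other factors by the values above, which causes a total relative error below $2^{-p-1}$. Since $\lambda_j$ has sign $(-1)^j$, Lemma 4.5 evaluates the logarithm of the resulting product. ∎

## 5 Application to the Distributions of the $k$-th Largest Level

In this section, $c=s$. Let $N_\beta$ be the number of levels above $s$ in the soft edge limit, normalized as in [4, (2.4)]. Then $F_\beta(k;s)=\mathbb P(N_\beta<k)$.

### 5.1 Generating functions

Put $\Delta_\pm=\det(I\pm u\mathcal T_s)=\prod_j(1\pm u\lambda_j)$, where $u^2=1-z$ and $\operatorname{Re}u\ge0$. The functions
$$G_2=\Delta_+\Delta_-,\quad G_4=\frac{\Delta_++\Delta_-}2,\quad G_{\rm e}=\frac{(u-1)\Delta_++(u+1)\Delta_-}{2u},\quad G_{\rm o}=\frac{\Delta_+-\Delta_-}{2u}$$
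are entire in $z$. The determinantal formulas of [19] and [4, §6] state that
$$\mathbb Ez^{N_2}=G_2(z),\qquad\mathbb Ez^{N_4}=G_4(z),\qquad\mathbb Ez^{N_1}=G_{\rm e}(z^2)+zG_{\rm o}(z^2).\tag{22}$$
The kernel $\frac12\operatorname{Ai}(\frac{x+y}2)$ on $L^2(s,\infty)$, used in [4], becomes that of $\mathcal T_s$ under $x\mapsto s+2x$.

Let $G=\sum g_mz^m$ denote any of the four functions, and put $v_j=|\lambda_j|^{-1}=\sqrt{1+D_j}$. The next lemma shows that $G$ has real zeros; for related results on symplectic ensembles, see [13].

**Lemma 5.1.** *We have $G(z)=G(0)\prod_{i\ge0}(1+z/d_i)$ with $G(0)>0$. Here $d_i=D_i$ for $G_2$, and $D_{2i}\le d_i\le D_{2i+2}$ in the other three cases.*

**Proof.** For $G_2$, this follows from (1). In the other cases, first truncate the products $\Delta_\pm$ to $j<2N$. Then $G_4$ and $G_{\rm e}$ have degree at most $N$ in $z$, and $G_{\rm o}$ has degree at most $N-1$.

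At $u=v_{2i}$, we have $\Delta_-=0$, and $\Delta_+$ has sign $(-1)^i$. At $u=v_{2i+1}$, we have $\Delta_+=0$, and $\Delta_-$ has sign $(-1)^{i+1}$. So $G_4$ and $G_{\rm e}$ change sign for $-z\in(D_{2i},D_{2i+1})$, $i<N$, and $G_{\rm o}$ changes sign for $-z\in(D_{2i+1},D_{2i+2})$, $i<N-1$. This accounts for all their zeros.

Let $N\to\infty$ along a subsequence on which each zero converges. The factorization passes to the limit, because $\sum1/D_j<\infty$. Finally, $G(0)\ge0$ by (22), and $G(0)\neq0$ because $G(-D_0)\ne0$. ∎

**Lemma 5.2.** *Let $\rho>0$ and $d_{m-1}\le\rho\le d_m$, where $d_{-1}=0$. Then*
$$G(\rho)\le e^{C/\gamma}g_m\rho^m,\qquad g_{m+l}\,\rho^l\le2^{-|l|}e^{C/\gamma}g_m\quad(l\ge-m).\tag{23}$$

**Proof.** We have $g_m\ge G(0)/\prod_{i<m}d_i$. For $\tau\in\{\frac12,1,2\}$, it follows that
$$G(\tau\rho)\le g_m(\tau\rho)^m\prod_{i<m}\Big(1+\frac{d_i}{\tau\rho}\Big)\prod_{i\ge m}\Big(1+\frac{\tau\rho}{d_i}\Big)\le e^{C/\gamma}g_m(\tau\rho)^m,$$
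since $d_{i+2}\ge e^{2\gamma}d_i$ by (20). Each term $g_{m+l}(\tau\rho)^{m+l}$ is at most $G(\tau\rho)$. ∎

### 5.2 Evaluation of the counting probabilities

**Theorem 5.3.** *For rational $s$ and $m\ge0$, the coefficient $g_m$ is relatively computable. Hence so is $\mathbb P(N_\beta=m)$, for $\beta=1,2,4$.*

**Proof.** Let $n=m$ for $G_2$, and $n=2m$ otherwise. Then $\rho=D_n$ is admissible in Lemma 5.2. Take an even integer $K$ of size $C(P+p)$, and the nodes $z_l=\rho e^{i\pi(2l+1)/K}$. By (23),
$$\frac1K\sum_{l=0}^{K-1}G(z_l)z_l^{-m}=\sum_i(-1)^ig_{m+iK}\,\rho^{iK}=g_m\big(1+O(2^{-K}e^{C/\gamma})\big).\tag{24}$$
We must evaluate the determinants at the nodes, and bound the cancellation in (24).

*The determinants.* For $|z|=\rho$, define
$$\eta_j^\pm=\frac{v_j\pm u}{1\pm u}\quad(j<n),\qquad\eta_j^\pm=\frac{v_j\pm u}{v_j\pm1}\quad(j\ge n).$$
Then
$$\Delta_\pm=\prod_{j<n}|\lambda_j|\big(1\pm(-1)^ju\big)\cdot\prod_{j\ge n}(1\pm\lambda_j)\cdot\prod_{j\text{ even}}\eta_j^\pm\prod_{j\text{ odd}}\eta_j^\mp .\tag{25}$$
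Since $\operatorname{Re}u\ge0$, we have $|1-u|\le\sqrt\rho\le|1+u|$. By (20),
$$|\eta_j^+-1|\le e^{-\gamma|j-n|/2},\qquad|\eta_j^+|\ge\tfrac12 .$$
The product $\eta_j^+\eta_j^-$ equals $1+D_j/z$ for $j<n$, and $1+z/D_j$ for $j\ge n$. Hence also $\eta_j^-=1+O(e^{-\gamma|j-n|/2})$. Only polynomially many factors $\eta_j^\pm$ are therefore needed in (25).

Each node makes an angle of at least $\pi/K$ with the real axis. So $|X\pm z_l|\ge(X+\rho)/K$ for every $X>0$, and $u$ and $\eta_j^+\eta_j^-$ are relatively computable. The same is true of $v_j+u$, $1+u$ and $1-u=z/(1+u)$. Raising $1\pm u$ to powers at most $n$ costs $O(P)$ further bits. By Theorem 4.6, $\Delta_\pm$ are relatively computable at the nodes. Since $|G(z_l)|\le G(\rho)\le e^{C/\gamma}g_m\rho^m$, this settles the case of $G_2$.

*Cancellation.* In the other cases, write $G=\alpha_+\Delta_++\alpha_-\Delta_-$. The weights are relatively computable at the nodes, and $\alpha_+$ is one of
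$$\frac12,\qquad\frac1{2u},\qquad-\frac{z}{2u(1+u)}.$$
We compare each node with the point $z=-\rho$. There $u=v_n$ and $\Delta_-=0$, because $n$ is even.

The first two products in (25) equal a constant times $z^m$, so their modulus is constant on the circle. For $\Delta_+$, the product of the $\eta$'s has modulus at most $e^{C/\gamma}$ on the circle. At $z=-\rho$, its modulus is at least $(\kappa\gamma)^{C/\gamma}$. Indeed, $\eta_j^-$ occurs only for odd $j$, so every factor has modulus at least $(1-e^{-\gamma})/2$. Moreover, all but $O(1/\gamma)$ factors are within $\frac12$ of $1$, with total deviation $O(1/\gamma)$.

At a node, $|u|\ge v_n/\sqrt K$ and $|1+u|\ge(1+v_n)/(2\sqrt K)$. So $|\alpha_+|$ is at most $2K$ times its value at $z=-\rho$. Consequently, at every node,
$$|\alpha_+\Delta_+|\le K2^{\mathrm{poly}}|G(-\rho)|\le K2^{\mathrm{poly}}G(\rho)\le K2^{\mathrm{poly}}g_m\rho^m .$$
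The same bound holds for $\alpha_-\Delta_-=G-\alpha_+\Delta_+$. Thus (24) loses only polynomially many bits. ∎

### 5.3 Evaluation of the distributions and densities

**Theorem 5.4.** *Let $\beta\in\{1,2,4\}$. There is an algorithm which, given integers $k,p\ge1$ and a rational number $s$, evaluates*
$$F_\beta(k;s),\qquad1-F_\beta(k;s),\qquad\frac d{ds}F_\beta(k;s)$$
*with relative error at most $2^{-p}$. Its number of bit operations is polynomial in $p$ and the binary lengths of $k$ and $s$.*

**Proof.** Write $F=F_\beta(k;\cdot)$. By (22), each of $F(s)$ and $1-F(s)$ consists of at most two sums $\sum_{m\in I}g_m$, where $I$ is an interval of integers.

Let $m_*$ be the first index with $d_{m_*}\ge1$. By Lemma 5.1, it is within $O(1)$ of $n_*$ for $G_2$, and of $n_*/2$ otherwise. In (23), we can take $\rho\le1$ when $m\le m_*$, and $\rho\ge1$ when $m\ge m_*$. So if $m$ is the point of $I$ closest to $m_*$, then
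$$g_{m+l}\le2^{-|l|}e^{C/\gamma}g_m\qquad\text{for }m+l\in I.$$
It suffices to add $O(P+p)$ positive terms, which Theorem 5.3 supplies. Thus $F$ and $1-F$ are relatively computable. Since every $g_m$ is positive, we also have $0<F<1$ on $\mathbb R$.

For the density $f=F'$, we use log-concavity, following Baslingker, Krishnapur and Madiman [2]. The joint density of the ordered eigenvalues of a finite Gaussian ensemble is log-concave. Marginals and weak limits of log-concave laws are log-concave, and a nondegenerate log-concave law on $\mathbb R$ has a log-concave density [3, 10]. Hence $f$, $F$ and $1-F$ are positive and log-concave on $\mathbb R$.

Suppose that $\log f$ has right derivative $\sigma>0$ at a point $x\in[s,s+1]$. Then $f(y-1)\le e^{-\sigma}f(y)$ for $y\le x$, so $F(s-1)\le e^{-\sigma}$. Similarly, a right derivative $-\sigma<0$ forces $1-F(s+2)\le e^{-\sigma}$. Both of these numbers are relatively computable, so their logarithms have modulus at most $2^{\mathrm{poly}}$. Therefore $\log f$ is $2^{\mathrm{poly}}$-Lipschitz on $[s,s+1]$. For a suitable $\delta=2^{-p-\mathrm{poly}}$, the quotient
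$$\frac{F(s+\delta)-F(s)}\delta\tag{26}$$
approximates $f(s)$ with relative error at most $2^{-p-1}$.

It remains to bound the cancellation in (26). By Lemma 5.1, $G/G(1)$ is the generating function of a sum of independent Bernoulli variables, with means $1/(1+d_i)\ge\lambda_{2i+2}^2$. For $s<0$, the total mean is at least $\kappa|s|-1$, by (4). The variance is at most the mean. By Chebyshev's inequality, $F(-S)\le\frac14$ for $S=Ck$. For large $C$, also $F(S)\ge F_\beta(1;S)\ge\frac34$. Concavity of $\log F$ and $\log(1-F)$ now gives
$$f(s)\ge\frac{\log(3/2)}{S+|s|}\,\min\big(F(s),1-F(s)\big).$$
If (26) is formed from the smaller of $F$ and $1-F$, it therefore loses at most $p+\mathrm{poly}$ bits. ∎

## 6 Conclusions

The identity $\lambda_n^{-2}-1=D(\chi_n)$ removes the cancellation that limited the method of [17] in the left tail. Together with $\Theta(\chi_n)=n$, it also makes the eigenvalues analytic functions of their index, so that long products can be evaluated from few samples. For rational inputs, the eigendecomposition and the soft edge distributions for $\beta=1,2,4$ can thus be computed to relative precision, in time polynomial in the input length and the number of digits requested.

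We have not optimized the degree of the polynomial or made the constants explicit, and the algorithms use multiple precision arithmetic. Whether a double precision version is competitive for moderate parameters is a question for numerical experiment.
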